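# Counterfactual Identification under Hidden Relaxation: Linearly Many Runs and a Sharp Law of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on $m$ switchable mechanisms has $2^m$ configurations, and unrestricted attribution must visit all of them. We prove that well-conditioned hidden relaxation removes this barrier without sparsity, bounded interaction order, convexity, or any bound on the hidden dimension. Each run reveals one number, the relaxed optimal value. From $m\,e^{O(1/\varepsilon)}$ adaptive Boolean runs, one can predict this value at every configuration within $\varepsilon$. The same runs locate every counterfactual hidden state within $\sqrt\varepsilon$ of a completed run, and recover hidden distances up to the optimal distortion. Two matching lower bounds determine the cost. With $R$ experimental stages and any budget from a sufficiently large multiple of $m$ up to $e^{o(m)}$, the optimal uniform error for large $m$ is $(\Theta(1)/R)^R$. Hence $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ stages are necessary and sufficient, and every fixed design needs exponentially many runs. With unlimited stages, the optimal number of runs is $m\,e^{\Theta(\min\{m,1/\varepsilon\})}$. The construction extends to complete traces of smooth finite-horizon optimizers on nonconvex losses.

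## 1 Introduction

A relaxed optimizer is a map from interventions to hidden states. The experimenter switches loss terms on or off, the state settles at the minimum of the resulting energy, and a few numbers are recorded. Data ablation is the standard example: the switches select training examples, the hidden state is the fitted model, and the recorded number is the final training objective.

Li (2026) develops a calculus for such experiments. Exact recovery of an unrestricted response requires $2^m$ configurations, so tractable designs in that calculus rest on a declared support, such as interactions of order at most two. The paper's own logistic-regression experiment rejects order-two support. Hidden relaxation explains why interactions arise, but it is not used there to reduce the cost of measuring them.

Two questions remain. The *prediction question* asks whether relaxation alone lets a few runs predict all the others. The *geometry question* asks what scalar responses reveal about the hidden states behind them.

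We answer both. At any fixed accuracy, linearly many runs predict every configuration and recover the hidden metric up to unavoidable distortion. This is possible only if later runs depend on earlier answers, and we determine how many stages are needed.

**Contributions.**

1. We construct a design with $O_\varepsilon(m)$ Boolean runs that identifies values, states, Lipschitz readouts, and hidden distances uniformly over the intervention cube (Theorem 1).
2. We prove the depth law $(\Theta(1)/R)^R$. It fixes the optimal number of stages, including the leading constant (Theorem 2).
3. We prove the size law $m\,e^{\Theta(\min\{m,1/\varepsilon\})}$. The factor $m$ and the exponential factor necessarily multiply (Theorem 3).
4. We show that exponential cost returns if only a readout is observed, or if smoothness or quadratic growth is dropped (Proposition 1). When full traces are observed, no energy is needed (Theorem 4).

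**Scope.** Each mechanism has strength at most $1/m$, and the condition number is fixed as $m$ and the hidden dimension grow. The total effect of the mechanisms, including its nonadditive part, can be of order one. Our constants depend poorly on the condition number. The results classify experimental complexity and are not offered as a practical design for small $\varepsilon$.

## 2 Related Work and Position

**Optimizer interaction calculus.** We use the affine-intervention model of Li (2026), with a quantitative form of its regularity assumption. That paper targets exact recovery of Möbius effects on a declared support. We target uniform approximation of the response, with no support assumption.

**Parametric optimization.** Giesen et al. (2012) approximate concavely parameterized one-parameter problems by $\Theta(\varepsilon^{-1/2})$ solutions. Blechschmidt et al. (2015), Helfrich et al. (2022), and Nemesch et al. (2026) treat several parameters under different assumptions, with guarantees that are polynomial when the number of parameters is fixed. Here the number of representative solutions is independent of the number of parameters, and the solutions themselves are never observed.

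**Predictive data attribution.** Influence functions and Newton steps expand around one fitted model, with error bounds that grow with the deleted set (Koh and Liang, 2017; Giordano et al., 2019; Rubinstein and Hopkins, 2026). Datamodels fit responses on random subsets (Ilyas et al., 2022). Gunn (2026) obtains vanishing error by differentiating through the learning algorithm, assuming decay of its Taylor coefficients. That method is much cheaper when its access model and assumption apply. Our guarantee uses black-box values and holds for all subsets at once.

**Learning set functions.** General submodular and XOS functions cannot be approximated everywhere within a constant factor from polynomially many value queries (Goemans et al., 2009; Balcan et al., 2012). Feldman and Vondrák (2016) give dimension-free approximations under the uniform distribution. In our model, almost all subsets produce nearly the same hidden state. The difficulty lies in the exponentially rare subsets that do not.

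**Methods.** Enumerating all assignments on a small random pool is the exhaustive-sampling idea of Goldreich et al. (1998) and Arora et al. (1999), related to weak regularity (Frieze and Kannan, 1999). The factor $e^{O(1/\varepsilon)}$ comes from Maurey's sampling argument (Pisier, 1981). Deriving superlinear convergence from square-summable corrections follows quasi-Newton analysis (Broyden et al., 1973; Rodomanov and Nesterov, 2022; Jin and Mokhtari, 2023). Lower bounds that reveal one layer per round appear in Nemirovski (1994) and Balkanski and Singer (2018). Gaussian conditioning on adaptive measurements is standard (Traub et al., 1988). We claim none of these tools as new.

## 3 Three Equations for Counterfactual Identification

### 3.1 Reduced response

Let $Q=[0,1]^m$. A *mask* is a vertex of $Q$, identified with a subset of $[m]$. For $x\in\mathbb R^m$ put $|x|_p=(m^{-1}\sum_i|x_i|^p)^{1/p}$. The symbol $\|\cdot\|$ denotes the usual Euclidean or operator norm. On an open convex set $\Omega\subseteq\mathbb R^d$, with $d$ arbitrary, let

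$$
E(\sigma,u)=E_0(\sigma)+\frac1m\sum_{i=1}^m u_i\ell_i(\sigma),
\qquad F(u)=\min_{\sigma\in\Omega}E(\sigma,u). \tag{1}
$$

**Assumption 1 ($\kappa$-regular relaxation).** For some $\kappa\ge1$, the following hold on $\Omega$ for all $i\in[m]$ and $u\in Q$.

- (a) $\|\nabla\ell_i\|\le1$.
- (b) $\nabla\ell_i$ and $\nabla_\sigma E(\cdot,u)$ are $\kappa$-Lipschitz.
- (c) There is $\sigma_u\in\Omega$ with $E(\sigma,u)\ge E(\sigma_u,u)+\frac12\|\sigma-\sigma_u\|^2$.

Neither the losses nor the energy need be convex. A model with gradient bound $L$, smoothness $\beta$, and growth constant $\mu$ takes this form with $\kappa=\beta/\mu$, once energy is measured in units of $L^2/\mu$ and distance in units of $L/\mu$. Ridge logistic regression with bounded features is an example, with one mechanism per training example.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

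### 3.2 Force operator

The force exerted on the state $\sigma_u$ by an intervention change $x$ is

$$
G_ux=\frac1m\sum_i x_i\nabla\ell_i(\sigma_u). \tag{2}
$$

This operator is used only in the analysis.

### 3.3 Observation

A *run* at $u$ returns $F(u)$. An *$R$-stage design* submits at most $R$ batches of runs, choosing each batch from earlier answers and private randomness. It knows $m$, $\kappa$, and the target accuracy, and nothing else about the model.

Let $\widetilde F$ denote the returned values. Running a mask $A$ and its $m$ neighbors gives its *measured plane*

$$
L_A(u)=\widetilde F(A)+\frac1m\langle y(A),u-A\rangle,
\qquad
y_i(A)=m\big[\widetilde F(A\cup\{i\})-\widetilde F(A\setminus\{i\})\big]. \tag{3}
$$

## 4 Identification from Linearly Many Runs

**Theorem 1 (Uniform counterfactual identification).** For every $\kappa$ there is $C$ with the following property. Let $0<\varepsilon\le1$, $m\ge C/\varepsilon$, and $(C/R)^R\le\varepsilon$. There is an $R$-stage design with at most $m\,e^{C/\varepsilon}$ runs, all at masks, that measures the planes of a family $\mathcal A$ of at most $e^{C/\varepsilon}$ masks. Let $A(u)$ minimize $L_A(u)$ over $\mathcal A$. For every $\kappa$-regular model, with probability at least $5/6$, the following hold simultaneously for all $u,v\in Q$.

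(i) *Values.* $|L_{A(u)}(u)-F(u)|\le\varepsilon$.

(ii) *Hidden states.* $\|\sigma_u-\sigma_{A(u)}\|^2\le\varepsilon$.

(iii) *Readouts.* For every $1$-Lipschitz readout $\varphi$ of the hidden state, its value on the completed run $A(u)$ is within $\sqrt\varepsilon$ of $\varphi(\sigma_u)$.

(iv) *Hidden geometry.* Put $A=A(u)$, $A'=A(v)$, and $\widehat d(u,v)=\big(m^{-1}\langle y(A)-y(A'),A'-A\rangle\big)_+^{1/2}$. Then

$$
\|\sigma_u-\sigma_v\|-3\sqrt\varepsilon\ \le\ \widehat d(u,v)\ \le\ \sqrt\kappa\,\big(\|\sigma_u-\sigma_v\|+3\sqrt\varepsilon\big).
$$

All conclusions remain valid if each answer has an arbitrary error of size at most $m^{-2}$.

The proof is in Appendix A.

**The design.** Fix an integer $k_0\ge2$, and put $k_j=4^jk_0$ and $k_*=k_{R-1}\le m$. The design grows a tree of polytopes with root $Q$. In stage $j=0,\dots,R-1$, it computes the minimum-norm point $z$ of each node $K$ at depth $j$. It then performs $k_j$ independent trials at that node, with parameters $(z,k_j)$. A *trial with parameters $(z,k)$* has four steps.

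1. Draw a base mask $B$ with independent coordinates and $\Pr(B_i=1)=z_i$.
2. Put $b=\lceil m/k\rceil$ and $\tau=1/b$. Divide $[m]$ into $k$ groups of size at most $b$. Independently select at most one member of each group, each member having probability $\tau$. The selected indices form the *pool*.
3. Call a mask a *probe* if it agrees with $B$ outside the pool. Measure $L_P$ for every probe $P$.
4. For $u\in Q$ put $u^\tau=B+\tau(u-B)$. The *cell* of a probe $P$ is
$$\{u\in Q: L_P(u^\tau)\le L_{P'}(u^\tau)\text{ for all probes }P'\}.$$
The nonempty intersections of these cells with $K$ become children of $K$.

The family $\mathcal A$ consists of all probes from all trials. Apart from arithmetic, the computation is one convex quadratic program per cell.

**Source of the rate.** Configurations in one cell exert nearly the same force at the current state. The forces change when the state moves, so the next stage refines the cell. The new error is roughly the old error times the displacement of the minimum-norm point. Because the polytopes are nested, the squares of these displacements sum to at most one. A product of $R$ of them is therefore at most $R^{-R/2}$.

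**Optimality of the distortion.** Compare the model $E_0=\kappa\sigma^2/2$, $\ell_i=-\sigma$ with the model $E_0=\sigma^2/2$, $\ell_i=-\sigma/\sqrt\kappa$. Both have $F(u)=-|u|_1^2/(2\kappa)$, and their hidden distances differ by the factor $\sqrt\kappa$. No experiment on $F$ can improve that factor in (iv).

**Corollary 1 (Gaussian observations).** Under independent $N(0,s^2)$ observation noise, the conclusions of Theorem 1 hold with probability at least $2/3$, using $R$ stages and $(1+s^2)\,m^5\log(2m)\,e^{C/\varepsilon}$ runs.

Indeed, let $N$ be the budget of Theorem 1, and average $\lceil2s^2m^4\log(12N)\rceil$ replications of each run. All averages are accurate to $m^{-2}$ with probability at least $5/6$.

## 5 Sharp Laws for Experimental Depth and Size

A design *achieves error $\varepsilon$* if, for every $\kappa$-regular model, it outputs with probability at least $2/3$ a function within $\varepsilon$ of $F$ at all masks. The lower bounds below allow exact answers and runs at arbitrary points of $Q$. Their hard instances have $E_0=\frac12\|\sigma\|^2$ and convex $C^\infty$ losses.

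**Theorem 2 (Depth law).** Let $\kappa\ge2$.

(i) *Attainability.* For every $R$ and all sufficiently large $m$, an $R$-stage design with $O_{R,\kappa}(m)$ runs achieves error $(C/R)^R$.

(ii) *Impossibility.* If $m\ge(CR)^R$, no $R$-stage design with at most $\exp(m/(250R))$ runs achieves error $(c/R)^R$.

(iii) *Optimal depth.* Let $R^\star(\varepsilon)$ be the least number of stages with which $e^{o(m)}$ runs achieve error $\varepsilon$ as $m\to\infty$. Then

$$
\boxed{R^\star(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).}
$$

The proof is in Appendix B. The case $R=1$ says that every design fixed in advance needs exponentially many runs to reach a small constant error. This includes all fractional factorial and random-subset designs.

**Theorem 3 (Size law).** Let $\kappa\ge2$, $m\ge3$, and $0<\varepsilon\le c$. The least number $N^\star$ of runs that achieves error $\varepsilon$, with any number of stages, satisfies

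$$
\boxed{\frac m{10}\,e^{c\min\{m,1/\varepsilon\}}\ \le\ N^\star\ \le\ m\,e^{C\min\{m,1/\varepsilon\}}.}
$$

The proof is in Appendix C. Polynomially many runs thus reach accuracy of order $1/\log m$ and no better. The cost becomes $2^{\Theta(m)}$ exactly when $\varepsilon=O(1/m)$.

## 6 Readouts and Finite-Horizon Traces

Theorem 1 predicts readouts, but it uses the reduced value to choose its runs. The readout alone cannot play that role.

**Proposition 1 (Exponential boundaries).** In each of the following settings, uniform error $1/200$ requires $e^{cm}$ runs for large $m$, even with $d=1$ and unlimited stages.

- (a) Assumption 1 holds, but the design observes and must predict only a known $1$-Lipschitz readout $\varphi(\sigma_u)$.
- (b) The design observes $F$, but $E_0$ may have one kink.
- (c) The design observes $F$, but quadratic growth is dropped.

If the entire trace is recorded, neither an energy nor convergence is required. Consider

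$$
x_{t+1}=\Psi_t(x_t)+\frac1m\sum_iu_i\phi_{t,i}(x_t),\qquad 0\le t<h, \tag{4}
$$

with fixed $x_0$ and trace $\sigma_u=(x_1,\dots,x_h)$. This form includes full-batch gradient descent and momentum on nonconvex losses. Smooth adaptive preconditioners also fit, by storing the gradient in one step and processing it in the next.

**Theorem 4 (Finite-horizon identification).** Suppose that, on an open convex set containing all reached states, $\|\phi_{t,i}\|\le\Lambda$, and the maps $\Psi_t$, $\phi_{t,i}$ and their derivatives are $\Lambda$-Lipschitz. Suppose each run returns its trace exactly. There is $C=C(\Lambda,h)$ such that the following holds whenever $0<\varepsilon\le1$, $m\ge C/\varepsilon$, and $(C/R)^R\le\varepsilon$. An $R$-stage design with at most $m\,e^{C/\varepsilon}$ Boolean runs assigns a completed run $A(u)$ to every $u\in Q$, and with probability at least $5/6$,

$$\sup_{u\in Q}\|\sigma_u-\sigma_{A(u)}\|^2\le\varepsilon .$$

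Both results are proved in Appendix D. The constant in Theorem 4 is independent of the state dimension but can grow rapidly with the horizon. We do not claim optimality for this observation model.

## 7 Discussion, Boundaries, and Conclusion

**What is sharp.** At fixed conditioning, the theorems determine the dependence on $m$, the order of the exponent in $1/\varepsilon$, the leading constant in the number of stages, and the metric distortion.

**What is identified.** The design recovers responses and a coarse hidden metric. It does not recover hidden coordinates or the loss functions. An order-$q$ factorial contrast between groups of mechanisms inherits error at most $2^q\varepsilon$. There is no conflict with the $2^m$ cost of exact recovery.

**Intervention boundary.** The lower bounds concern intensities in $[0,1]$ and a fixed baseline. They do not cover experiments that can greatly amplify a mechanism or rescale $E_0$.

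**Research direction.** The optimal dependence on $\kappa$ is open. So are the optimal power of $m$ under observation noise and the size law for special families such as logistic regression.

**Conclusion.** The relaxation that creates high-order interactions also makes their combined effect predictable. A sequential experiment can exploit this with linearly many runs, while a fixed experiment cannot.

## 8 Reproducibility Statement

The paper reports no experiments. Beyond elementary analysis and probability, the proofs use two standard inequalities.

- *Hoeffding.* The mean of $n$ independent variables in $[-1,1]$ exceeds its expectation by $t$ or more with probability at most $e^{-nt^2/2}$.
- *Symmetrization and contraction* (Ledoux and Talagrand, 1991). For independent bounded random vectors $X_l$, independent uniform signs $\xi_l$, and a $1$-Lipschitz $f:\mathbb R\to\mathbb R$,
$$
\mathbb E\sup_{\|w\|\le1}\sum_l\big[\mathbb Ef(\langle X_l,w\rangle)-f(\langle X_l,w\rangle)\big]\le2\,\mathbb E\Big\|\sum_l\xi_lX_l\Big\|. \tag{5}
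$$

## 9 Ethics Statement

No data were used. The guarantees are conditional on the stated regularity and should not be read as certificates for general trained systems.

## A Proof of the Identification Theorem

### A.1 Force and displacement

**Lemma 1.** For $u,v\in Q$ and $x\in\mathbb R^m$, we have $\|\sigma_u-\sigma_v\|\le|u-v|_1$ and

$$
\|G_ux\|\le|x|_1,\qquad \|(G_u-G_v)x\|\le C\|\sigma_u-\sigma_v\|\,|x|_1, \tag{6}
$$

$$
C^{-1}\|G_u(v-u)\|\le\|\sigma_v-\sigma_u\|\le C\|G_u(v-u)\|. \tag{7}
$$

*Proof.* The bounds (6) are immediate from Assumption 1. Stationarity gives

$$G_u(v-u)=\nabla_\sigma E(\sigma_u,v)-\nabla_\sigma E(\sigma_v,v),$$

which proves the left side of (7).

Put $\delta=\|\sigma_u-\sigma_v\|$. Adding the growth inequalities at $u$ and $v$ yields

$$
\delta^2\le\frac1m\sum_i(v_i-u_i)\big(\ell_i(\sigma_u)-\ell_i(\sigma_v)\big).
$$

The right side is at most $|v-u|_1\delta$, so $\delta\le|v-u|_1$. By Taylor's theorem, it is also at most $\|G_u(v-u)\|\delta+\frac\kappa2|v-u|_1\delta^2$.

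Let $u_t=u+t(v-u)$. The curve $\gamma(t)=\sigma_{u_t}$ is Lipschitz. Apply the Taylor bound to $u_t$ and $u_{t'}$, and let $t'\to t$. For almost every $t$,

$$
\|\gamma'(t)\|\le\|G_{u_t}(v-u)\|\le\|G_u(v-u)\|+\kappa\|\gamma(t)-\gamma(0)\|.
$$

Grönwall's inequality gives the right side of (7) with constant $e^\kappa$. ∎

### A.2 Measured planes select nearby states

**Lemma 2.** Every mask $A$ satisfies $|y_i(A)-\ell_i(\sigma_A)|\le3/m$. Let $\rho\ge1/m$, and let $\mathcal P$ be a family of masks with $|P-u|_1\le\rho$ for all $P\in\mathcal P$. Then $|L_P(u)-E(\sigma_P,u)|\le4\rho/m$ on $\mathcal P$. Moreover, any minimizer $P$ of $L_P(u)$ over $\mathcal P$ satisfies

$$
\|\sigma_P-\sigma_u\|^2\le\kappa\min_{P'\in\mathcal P}\|\sigma_{P'}-\sigma_u\|^2+\frac{16\rho}m .
$$

*Proof.* Evaluating each of two neighboring energies at the other's minimizer gives

$$
\ell_i(\sigma_{A\cup\{i\}})\le m\big[F(A\cup\{i\})-F(A\setminus\{i\})\big]\le\ell_i(\sigma_{A\setminus\{i\}}).
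$$

The two states are within $1/m$ of each other, and one of them is $\sigma_A$. Observation errors add at most $2/m$. This proves the first claim.

Since $E(\sigma_P,u)=F(P)+m^{-1}\sum_i(u_i-P_i)\ell_i(\sigma_P)$, the error of $L_P(u)$ is at most $m^{-2}+3\rho/m\le4\rho/m$. The last claim now follows from

$$
\tfrac12\|\sigma_P-\sigma_u\|^2\le E(\sigma_P,u)-F(u)\le\tfrac\kappa2\|\sigma_P-\sigma_u\|^2. \tag{8}
$$

∎

### A.3 One trial

Note that $k/(2m)\le\tau\le k/m$. Call a trial with parameters $(z,k)$ *good* if

$$
\|G_z(B-z)\|\le\sqrt{2/m}
\qquad\text{and}\qquad
\sup_{u\in Q}\ \min_{P\text{ probe}}\|G_B(P-u^\tau)\|\le\frac{33\tau}{\sqrt k}.
$$

Goodness does not depend on the answers received in the trial. By (7), a good trial has $\|\sigma_B-\sigma_z\|\le C/\sqrt m$.

**Lemma 3.** A trial is good with probability at least $3/4$.

*Proof.* Independence gives $\mathbb E\|G_z(B-z)\|^2\le1/(4m)$. The first condition therefore fails with probability at most $1/8$.

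Condition on $B$, and put $g_i=(1-2B_i)\,m\,G_Be_i$, so that $\|g_i\|\le1$. Let $X_l=(b/m)g_i$ if index $i$ is selected from group $l$, and $X_l=0$ if no index is selected. The $X_l$ are independent and have norm at most $2/k$. Define

$$
Z=\{G_B(u-B):u\in Q\}=\frac1m\sum_i[0,g_i],\qquad Z'=\sum_{l=1}^k[0,X_l].
$$

The support function of $Z'$ is $w\mapsto\sum_l\langle X_l,w\rangle_+$, and its expectation is the support function of $Z$. The quantity $\sup_{q\in Z}\operatorname{dist}(q,Z')$ is the largest excess of the support function of $Z$ over that of $Z'$ on the unit ball. By (5), its expectation is at most $4/\sqrt k$. Hence it is at most $32/\sqrt k$ with probability at least $7/8$.

Rounding the coefficients of a point $\sum_lt_lX_l\in Z'$ independently to $\{0,1\}$ causes mean squared error at most $1/k$. So every point of $Z'$ is within $1/\sqrt k$ of a subset sum of the $X_l$. These subset sums are the vectors $\tau^{-1}G_B(P-B)$ for probes $P$. Finally, $G_B(P-u^\tau)=G_B(P-B)-\tau G_B(u-B)$. ∎

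**Lemma 4.** If $u$ and $v$ lie in the same cell of a good trial, then

$$
\|G_z(u-v)\|\le C\Big[\frac1{\sqrt k}+\frac km\big(\|\sigma_u-\sigma_z\|+\|\sigma_v-\sigma_z\|\big)\Big]. \tag{9}
$$

*Proof.* Put $\delta_u=\|\sigma_u-\sigma_B\|$. Using both sides of (7),

$$\|\sigma_{u^\tau}-\sigma_B\|\le C\tau\|G_B(u-B)\|\le C\tau\delta_u.$$

Every probe satisfies $|P-u^\tau|_1\le k/m+\tau\le3\tau$. Therefore (6) gives

$$\|(G_{u^\tau}-G_B)(P-u^\tau)\|\le C\tau^2\delta_u .$$

By (7), each of the two quantities

$$\|\sigma_P-\sigma_{u^\tau}\|\qquad\text{and}\qquad\|G_B(P-u^\tau)\|$$

is at most $C$ times the other, plus $C\tau^2\delta_u$.

Goodness now supplies a probe whose state is within $C\tau(k^{-1/2}+\tau\delta_u)$ of $\sigma_{u^\tau}$. Apply Lemma 2 at $u^\tau$ with $\rho=3\tau$. Its additive term is $48\tau/m\le96\tau^2/k$. Thus the probe $P$ defining the cell obeys the same bound with a larger constant, and consequently

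$$\|G_B(P-u^\tau)\|\le C\tau(k^{-1/2}+\tau\delta_u).$$

The same estimate holds for $v$ with the same $P$. Subtract, and use $u^\tau-v^\tau=\tau(u-v)$, to obtain (9) with $B$ in place of $z$. Replacing $B$ by $z$ changes each side by at most $C/\sqrt m\le C/\sqrt k$. ∎

### A.4 Superlinear contraction

**Lemma 5.** Let $Q=K_0\supseteq K_1\supseteq\dots\supseteq K_R$ be nonempty compact convex sets with minimum-norm points $z_j$. Suppose that, for each $j<R$, inequality (9) holds with parameters $(z_j,k_j)$ for all $u,v\in K_{j+1}$. Then every $u\in K_R$ satisfies

$$\|\sigma_u-\sigma_{z_{R-1}}\|^2\le(C/R)^R+C/k_* .$$

*Proof.* Since $z_{j+1}\in K_j$, optimality of $z_j$ gives $|z_{j+1}|_2^2\ge|z_j|_2^2+|z_{j+1}-z_j|_2^2$. Hence

$$\sum_j|z_{j+1}-z_j|_2^2\le1. \tag{10}$$

Put $D_j=\sup_{u\in K_{j+1}}\|\sigma_u-\sigma_{z_j}\|$. Then $D_0\le C$, which settles the case $R=1$. Also $D_j\le2D_{j-1}$, because $K_j$ contains both $z_j$ and $K_{j+1}$.

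For $j\ge1$ and $u\in K_{j+1}$, write

$$
G_{z_j}(u-z_j)=G_{z_j}(u-z_{j+1})+G_{z_{j-1}}(z_{j+1}-z_j)+(G_{z_j}-G_{z_{j-1}})(z_{j+1}-z_j).
$$

Apply (9) on $K_{j+1}$ to the first term and on $K_j$ to the second. Each has norm at most $C(k_j^{-1/2}+k_jD_{j-1}/m)$. By (6), the third has norm at most $CD_{j-1}|z_{j+1}-z_j|_2$. Now (7) gives

$$
D_j\le a_jD_{j-1}+Ck_j^{-1/2},\qquad a_j=C\big(|z_{j+1}-z_j|_2+k_j/m\big).
$$

The $k_j$ grow geometrically up to $k_*\le m$. Together with (10), this gives $\sum_ja_j^2\le C_0$ for a constant $C_0\ge1$. By the arithmetic–geometric mean inequality, any product of $t$ of the $a_j$ is at most $(C_0/t)^{t/2}$. Unrolling the recursion, with $k_{R-1-t}=4^{-t}k_*$, yields

$$
D_{R-1}\le\Big(\frac{C_0}{R-1}\Big)^{(R-1)/2}D_0+\frac C{\sqrt{k_*}}\Big[1+\sum_{t\ge1}2^t\Big(\frac{C_0}t\Big)^{t/2}\Big].
$$

The series converges, and $(C_0/(R-1))^{R-1}\le(4C_0/R)^R$. ∎

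### A.5 Size, success probability, and conclusions

The number of nodes at depth $j$ is at most $\prod_{l<j}k_l2^{k_l}\le4^{k_j/3}$. Thus $|\mathcal A|\le\sum_j4^{4k_j/3}\le e^{3k_*}$, and the design makes at most $(m+1)e^{3k_*}$ runs.

Conditionally on earlier stages, a node at depth $j$ has no good trial with probability at most $4^{-k_j}$. Since $\sum_j4^{-2k_j/3}<1/6$, with probability at least $5/6$ every processed node has a good trial. Work on this event.

Given $u$, descend the tree by choosing at each node a good trial and a cell containing $u$. Lemmas 4 and 5 apply to this path. The base mask of its last trial is a probe, and its state is within $C/\sqrt m$ of $\sigma_{z_{R-1}}$. Hence

$$\min_{A\in\mathcal A}\|\sigma_u-\sigma_A\|^2\le(C/R)^R+C/k_* . \tag{11}$$

By Lemma 2 with $\rho=1$, and by (8), the left sides of (i) and (ii) are at most $(C_1/R)^R+C_1/k_*$ for some $C_1=C_1(\kappa)\ge1$.

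We now choose the parameters. Let $R_0$ be the least positive integer with $(C_1/R_0)^{R_0}\le\varepsilon/2$. If the constant in the theorem is at least $2C_1$, its hypothesis gives $R_0\le R$, and we use only $R_0$ stages. Minimality of $R_0$ and boundedness of $t\mapsto(4C_1/t)^t$ give $4^{R_0}\le C/\varepsilon$. Take

$$k_0=\max\big\{2,\lceil2C_14^{1-R_0}/\varepsilon\rceil\big\}.$$

Then $2C_1/\varepsilon\le k_*\le C/\varepsilon\le m$. This proves (i), (ii), and the size bounds. Part (iii) follows from (ii).

For (iv), replace $y_i(A)$ by $\ell_i(\sigma_A)$ and $y_i(A')$ by $\ell_i(\sigma_{A'})$. This changes $m^{-1}\langle y(A)-y(A'),A'-A\rangle$ by at most $6/m\le\varepsilon$, and the result equals

$$[E(\sigma_A,A')-F(A')]+[E(\sigma_{A'},A)-F(A)].$$

By (8), this lies between $\|\sigma_A-\sigma_{A'}\|^2$ and $\kappa\|\sigma_A-\sigma_{A'}\|^2$. Take square roots and apply (ii). ∎

## B Proof of the Depth Law

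Part (i) is Theorem 1. If $(C/R)^R>1$, the single plane $L_\varnothing$ already suffices after enlarging $C$, by Lemma 2 and (8). Part (iii) follows from (i) and (ii) by taking logarithms. It remains to prove (ii).

### B.1 Smooth convex building blocks

Fix a radial $C^\infty$ function $\psi$ that equals $\|\sigma\|^2/8$ on the unit ball and satisfies $\|\nabla\psi\|\le1/2$ and $0\preceq\nabla^2\psi\preceq I/4$. To obtain one, let the second derivative of its radial profile decrease smoothly from $1/4$ to $0$ on $[1,2]$.

Suppose $f$ is smooth, vanishes outside the unit ball, and satisfies $\|\nabla f\|\le1/2$ and $\|\nabla^2f\|\le1/4$. Then $\psi+f$ is convex and $1$-Lipschitz, with Hessian at most $I/2$. With $E_0=\frac12\|\sigma\|^2$ and $\Omega=\mathbb R^d$, such losses form a $2$-regular model.

Fix a radial $C^\infty$ bump $\beta$ equal to one for $\|\sigma\|\le1/2$ and zero for $\|\sigma\|\ge1$. Choose an absolute constant $\alpha\in(0,1/4]$ such that $\alpha\beta(\sigma)$ and $\alpha\sigma_1\beta(\sigma)$ have gradient and Hessian norms at most $1/4$ in every dimension. For either function $f$, the rescaling $r^2f((\sigma-a)/r)$ has gradient norm at most $r/4$ and Hessian norm at most $1/4$.

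### B.2 Nested hidden layers

Let $d=R$, and write $\sigma_j$ for the $j$th coordinate of $\sigma$. Draw independent uniform signs $s_i^j$, for $i\le m$ and $j\le R$, and one further sign $\xi$. Put

$$
\chi_j(u)=\frac1m\sum_is_i^ju_i,\qquad \mu=\frac1{2R}\,\mathbb E\Big|\sum_{j=1}^Rs_1^j\Big|.
$$

The sum has second moment $R$ and fourth moment at most $3R^2$. Hölder's inequality therefore gives $1/(12R)\le\mu^2\le1/(4R)$. Set

$$\lambda=4\alpha\mu/9\le1/18,\qquad r_j=\lambda^j,\qquad a_0=0,\qquad a_j=a_{j-1}+2r_je_j .$$

Let $U_j$ be the closed ball of radius $r_j$ about $a_j$. Call the concentric open ball of half that radius its *core*. Since $3r_j<r_{j-1}/2$, the ball $U_j$ lies in the core of $U_{j-1}$. Define

$$
f_j(\sigma)=\alpha r_{j-1}\sigma_j\,\beta\Big(\frac{\sigma-a_{j-1}}{r_{j-1}}\Big)\quad(1\le j\le R),\qquad
f_{R+1}(\sigma)=\alpha r_R^2\,\beta\Big(\frac{\sigma-a_R}{r_R}\Big),
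$$

$$\ell_i=\psi-\sum_{j=1}^Rs_i^jf_j+\xi f_{R+1}.$$

The $j$th coordinate of $a_{j-1}$ is zero, so every $f_j$ is a rescaling as in B.1. Each $f_j$ is supported in $U_{j-1}$ and is affine on its core. Hence at most one of their Hessians is nonzero at any point. Their gradient norms sum to at most $1/2$. The model is therefore $2$-regular with convex losses.

The same holds for the truncated energy $E^{(j)}$ that keeps only $f_1,\dots,f_j$. Let $F^{(j)}$ be its reduced value. On $U_j$,

$$
E^{(j)}(\sigma,u)=\frac{\gamma(u)}2\|\sigma\|^2-\alpha\sum_{l\le j}r_{l-1}\chi_l(u)\sigma_l,
\qquad\gamma(u)=1+\frac{|u|_1}4. \tag{12}
$$

### B.3 Each stage reveals at most one layer

We claim that $\chi_j(u)<4\mu/9$ implies $F(u)=F^{(j)}(u)$.

Suppose the minimizer of $E^{(j)}(\cdot,u)$ lies in $U_j$. Its $j$th coordinate is then at least $r_j$. Stationarity in (12) forces $\alpha r_{j-1}\chi_j(u)\ge r_j$, that is, $\chi_j(u)\ge4\mu/9$. So under the hypothesis of the claim, this minimizer lies outside $U_j$, where $E=E^{(j)}$. It is then stationary for the convex function $E(\cdot,u)$, and the claim follows.

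Number the stages $1,\dots,R$, and simulate the design by answering stage $j$ with $F^{(j)}$. We may assume that the design respects its budget $N$ on every transcript. In the simulation, the runs of stage $j$ are independent of $s^j$. By Hoeffding's inequality, each has $\chi_j\ge4\mu/9$ with probability at most $e^{-m/(122R)}$.

Let $\mathcal E_1$ be the event that this happens for no simulated run. It is independent of $\xi$, and on it the real and simulated experiments coincide. For $N\le e^{m/(250R)}$ and $m\ge750R$, its probability is at least $19/20$.

### B.4 One mask reaches the last layer

Let $A$ contain $i$ when $\sum_js_i^j>0$, with ties decided by independent fair coins. Symmetry gives $\mathbb E|A|_1=1/2$ and $\mathbb E\chi_j(A)=\mu$.

Put $t=r_R/4$, and let $\mathcal E_2$ be the event that these $R+1$ quantities are all within $t$ of their means. It is independent of $\xi$ and fails with probability at most $2(R+1)e^{-mt^2/2}$. Since $\lambda^2\ge c/R$, this is at most $1/20$ when $m\ge(CR)^R$.

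On $\mathcal E_2$ we have $|\chi_j(A)/\gamma(A)-8\mu/9|\le2t$. Compare

$$
\sigma^*=\frac\alpha{\gamma(A)}\sum_jr_{j-1}\chi_j(A)e_j
\qquad\text{with}\qquad
a_R=\frac{8\alpha\mu}9\sum_jr_{j-1}e_j .
$$

Their distance is at most $2\alpha t\sum_jr_{j-1}\le t$, so $\sigma^*$ lies in the core of $U_R$. There $f_{R+1}$ is constant. By (12), $\sigma^*$ minimizes $E(\cdot,A)$ for both values of $\xi$. The two resulting values of $F(A)$ differ by $2|A|_1\alpha r_R^2\ge\alpha r_R^2/2$.

On $\mathcal E_1\cap\mathcal E_2$, the design's output does not depend on $\xi$. It can therefore be within $\alpha r_R^2/5$ of $F(A)$ for at most one value of $\xi$. Its success probability over the random model is at most $1/2+1/10<2/3$, so it fails the requirement on some fixed model. Finally, $\alpha r_R^2/5\ge(c/R)^R$. ∎

## C Proof of the Size Law

For the upper bound, use Theorem 1 if $m\ge C/\varepsilon$, and run all $2^m$ masks otherwise.

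### C.1 Many independently programmable sites

Put $n=\lfloor m/3\rfloor\ge m/5$ and $d=\min\{n,\lfloor10^{-9}\alpha/\varepsilon\rfloor\}$. For small $\varepsilon$ we have $d\ge1$ and $d\ge c\min\{m,1/\varepsilon\}$. Put

$$b=\lfloor n/d\rfloor\ge\frac m{10d},\qquad\gamma=1+\frac n{4m}\le\frac{13}{12},\qquad r=\frac1{50\sqrt d}.$$

Greedy selection and Hoeffding's inequality give $M\ge e^{d/8}$ binary words of length $d$ with pairwise Hamming distance at least $d/4$. Multiply them by $b/(\gamma m)$ and call the resulting points *sites*. They have norm at most $1/3$ and mutual distance greater than $1/(22\sqrt d)$. The closed balls of radius $r$ about the sites are thus disjoint and lie in the unit ball.

Write $\beta_a(\sigma)=\alpha r^2\beta((\sigma-a)/r)$ for each site $a$, and put $p=nM$. For $\theta\in[-1,1]^{p}$, use three kinds of mechanisms:

- $d$ blocks of $b$ *steering* losses, equal to $-\sigma_j$ in block $j$;
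- $n$ *payload* losses $\psi+\sum_a\theta_{ia}\beta_a$;
- $n$ *partner* losses $\psi$, one for each payload.

All remaining losses are zero. By B.1, the model is $2$-regular with convex losses. Let $E^0$ be its energy at $\theta=0$. Then

$$
E=E^0+\sum_a\omega_a(u)\beta_a,\qquad \omega_a(u)=\frac1m\sum_{i\text{ payload}}u_i\theta_{ia}.
$$

### C.2 Each run reveals at most one linear measurement

Let $\sigma^0$ minimize $E^0(\cdot,u)$. This point does not depend on $\theta$. If it lies outside all site balls, it also minimizes $E(\cdot,u)$, and the run reveals nothing.

Suppose instead that $\sigma^0$ lies in the ball about $a$. The minimizer of the strongly convex function $E^0+\omega_a\beta_a$ lies in that ball too. Otherwise it would be stationary for $E^0$ and hence equal $\sigma^0$. This minimizer is therefore stationary for $E$. So $F_\theta(u)$ depends on $\theta$ only through the linear form $\omega_a(u)$, and $a$ is determined by $u$.

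### C.3 Uniform prediction determines the payload

Fix a site $a$ and a set $I$ of payloads. Activate the steering blocks given by the word of $a$, the payloads in $I$, and the partners of all other payloads. For this mask $A$, the minimizer is exactly $a$ for every $\theta$, and

$$F_\theta(A)=F_0(A)+\frac{\alpha r^2}m\sum_{i\in I}\theta_{ia}.$$

For $x\in[-2,2]^n$ we have $\max_I|\sum_{i\in I}x_i|\ge\|x\|^2/4$. Averaging over sites gives

$$\max_A|F_\theta(A)-F_{\theta'}(A)|\ge\frac{\alpha r^2}{20p}\|\theta-\theta'\|^2 .$$

Consequently, the parameters for which a given predictor has error at most $\varepsilon$ form a set of diameter at most $\sqrt{\delta p}$, where $\delta=40\varepsilon/(\alpha r^2)\le10^{-4}$.

### C.4 Counting measurements

Fix the private randomness of a design with at most $p/2$ runs. By C.2, it is a procedure that takes at most $p/2$ adaptive linear measurements of $\theta$. Extend it to all $\theta\in\mathbb R^p$ by clipping each measurement to its range on the cube.

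First let $\theta$ be standard Gaussian. By induction on the measurements, its conditional law given all of them is standard Gaussian on an affine subspace of dimension at least $p/2$. A standard normal variable $g$ satisfies $\mathbb Ee^{-(g-x)^2/(2\delta)}\le\sqrt\delta$ for every $x$. By Markov's inequality, every ball of radius $\sqrt{\delta p}$ therefore has conditional probability at most $e^{p/2}\delta^{p/4}$.

The uniform density on $[-1,1]^p$ is at most $(\pi e/2)^{p/2}$ times the Gaussian density. For uniform $\theta$, the success probability is thus at most

$$\big(e\sqrt{\pi/2}\;\delta^{1/4}\big)^p<\tfrac12 .$$

Averaging over the private randomness proves $N^\star>p/2\ge(m/10)e^{d/8}$. ∎

## D Proofs for Readouts and Traces

### D.1 Proof of Proposition 1

Let $s\in\{\pm1\}^m$ be uniform, and put $\chi(u)=m^{-1}\sum_is_iu_i$. Use the following one-dimensional models.

(a) Take $E_0=\sigma^2/2$, $\ell_i=-s_i\sigma$, and $\varphi(\sigma)=(\sigma-\frac14)_+$. The response is $(\chi-\frac14)_+$.

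(b) Take $E_0=\sigma^2/2+|\sigma|/4$ and $\ell_i=-s_i\sigma$. The response is $-\frac12(|\chi|-\frac14)_+^2$.

(c) Put $w(\sigma)=\sin^2(\sigma/2)$, and take $E_0=\sin^2\sigma+w/4$ and $\ell_i=-s_iw$. The response is $-(\chi-\frac14)_+$.

In each case, the null model $s=0$ has response zero. Given only zero answers, a correct design must output a function within $1/200$ of zero with probability at least $2/3$.

Under random $s$, its $N$ runs all return zero except with probability at most $2Ne^{-m/32}$. Yet with probability $1-o(1)$, the mask $\{i:s_i=1\}$ has $\chi\ge0.45$ and a response of magnitude at least $1/50$. The design thus fails with probability at least $2/3-2Ne^{-m/32}-o(1)$. This forces $N\ge e^{cm}$. ∎

### D.2 Proof of Theorem 4

Constants now depend on $(\Lambda,h)$. For a candidate trace $\sigma=(x_1,\dots,x_h)$, let $\Phi(\sigma,u)$ be the vector of residuals in (4), divided by $\Lambda\sqrt h$. This map is affine in $u$, and $\Phi(\sigma_u,u)=0$. Define $G_u=D_u\Phi(\sigma_u,u)$. The bounds (6) follow from the hypotheses.

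The map $\Phi(\cdot,v)$ is $C$-Lipschitz, and forward substitution in $t$ gives

$$\|\sigma-\sigma'\|\le C\|\Phi(\sigma,v)-\Phi(\sigma',v)\| .$$

Since $\Phi(\sigma_u,v)-\Phi(\sigma_v,v)=G_u(v-u)$, inequality (7) holds as well. The same bounds show that $H_A=D_\sigma\Phi(\sigma_A,A)$ and its inverse have norm at most $C$. Lemmas 3 and 5 use only (6) and (7), so they remain valid.

Runs at $A$ and its neighbors determine the linear map

$$J_Ax=\sum_ix_i\big(\sigma_{A\cup\{i\}}-\sigma_{A\setminus\{i\}}\big).$$

For a neighbor $A'$ of $A$, we have $\|\sigma_{A'}-\sigma_A\|\le C/m$. Taylor expansion gives

$$0=\Phi(\sigma_{A'},A')=H_A(\sigma_{A'}-\sigma_A)+G_A(A'-A)+O(m^{-2}).$$

Summing over coordinates yields $\|H_AJ_Ax+G_Ax\|\le C|x|_1/m$. Hence each of $\|J_Ax\|$ and $\|G_Ax\|$ is at most $C$ times the other, plus $C|x|_1/m$.

Use the design of Section 4, but define the cell of $P$ as the set of $u$ for which $P$ minimizes $\|J_B(P-u^\tau)\|$ among the probes. These cells are polytopes. On a good trial, every $u$ in the cell of $P$ satisfies $\|G_B(P-u^\tau)\|\le C\tau/\sqrt k$. Subtracting as in Lemma 4 gives (9), and the argument of A.5 gives (11).

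Finally, let $A(u)$ minimize $\|J_A(u-A)\|$ over $\mathcal A$. The comparison of $J_A$ with $G_A$, together with (7), gives

$$\|\sigma_u-\sigma_{A(u)}\|\le C\min_{A\in\mathcal A}\|\sigma_u-\sigma_A\|+C/m .$$

The parameter choice in A.5 completes the proof. ∎
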